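# A Cube-Root Law for Multigranular Topology Protection in Contextual Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Differential Privacy (GDP) with $k$-neighbor adjacency, introduced by Chien et al., hides the attributes of a node together with any $k$ of its edges. Their decoupled graph convolution adds noise proportional to $\sqrt k$. We determine how far any mechanism can improve on this for node classification in the two-class contextual stochastic block model with edge probabilities $(d\pm\Delta)/n$. We assume constant fractions of labeled and unlabeled nodes, $\log^5 n\le\Delta\le d/2$, $d\le n^{1/3}$, $\Delta^2\ge Cd\log d$, and an inverse-polynomial $\delta\le 1/n$. Against coalitions that see $s$ predictions, the critical budget for $(\varepsilon,\delta)$-GDP is, within a factor $O(\log^3n)$,

$$\varepsilon^*=\frac1\Delta\sqrt{\min\{s,\;k,\;k^{2/3}+ne^{-I},\;\Delta^{2/3}\}},\qquad I=d-\sqrt{d^2-\Delta^2}.$$

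Well below this budget, no mechanism gains more than $o(1)$ accuracy from the graph. Above it by the stated factor, a polynomial-time mechanism has vanishing error. In particular, for unrestricted coalitions above the exact recovery threshold, the optimal dependence on $k$ is $\min\{k,\Delta\}^{1/3}$.

## 1 Introduction

A prediction for one node of a graph depends on the data of other nodes, so it can expose them even when the model weights are private. Chien et al. [1] formalized the required protection as GDP. They also introduced a parameter $k$ that interpolates between edge-level and node-level protection of the topology. Their Differentially Private Decoupled Graph Convolution (DPDGC) perturbs each embedding with noise of order $\sqrt k/\varepsilon$. At node level the order is $\sqrt D/\varepsilon$, where $D$ bounds the degree. They conjecture that decoupled designs can be improved.

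The square root seems hard to avoid. Changing $k$ edges moves $k$ embeddings, and $\sqrt k$ is the usual price of answering $k$ queries. However, only nodes near the decision boundary react to one edge, and a mechanism could refuse to answer when there are many such nodes. The difficulty is that the refusal must also be private, because in graph learning the queries are themselves protected users. Balancing these two costs produces a cube root.

**Contributions.** We prove matching upper and lower bounds, up to logarithms, on the budget needed to make use of the graph in the contextual stochastic block model (cSBM). Under the assumptions in the abstract, they include the following cases.

| Setting | Optimal budget, up to logarithms |
|---|---|
| Any coalition, $I\ge\log n$ | $\min\{k,\Delta\}^{1/3}/\Delta$ |
| Any coalition, $I\le\frac79\log n$ | $\min\{\sqrt k,\Delta^{1/3}\}/\Delta$ |
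| One prediction, $s=1$ | $1/\Delta$ |

By comparison, the noise level of DPDGC requires a budget of order $\sqrt k/\Delta$, even with ideal weights (Remark 5.6). The square root is thus optimal for weaker signals and $k\le\Delta^{2/3}$. It loses a polynomial factor for larger $k$, and also for $I\ge\log n$. For example, take $d=n^{1/3}$ and $\Delta=\sqrt d\log n$. Node-level Gaussian noise calibrated to the degree needs $\varepsilon\gtrsim1/\log n$, while the optimum is $d^{-1/3+o(1)}$.

Two ingredients hold for all graphs. The first is an inequality showing that GDP forces a stronger form of group privacy, on average over the predicted nodes (Lemma 5.2). The second is a mechanism that gives even a standard graph convolution a cube-root dependence on $k$ when its margins are large, with no degree bound (Theorem 5.3).

The main text has proof sketches, and the appendices have complete proofs.

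## 2 Related works

**DP-GNNs.** The closest work is [1], which builds on the aggregation perturbation of GAP [2]. Both analyze particular mechanisms. Xiang et al. [3] prove a utility barrier for embeddings that must also hide their own node, a requirement that GDP drops. Stable graph projections [4, 5] enforce a degree bound privately, after which noise is calibrated to that bound. We know of no earlier matching bounds, over all mechanisms, for $k$-neighbor GDP.

**Private community detection.** Without privacy, $I=\log n$ is the first-order threshold for exact recovery [6]. Edge-private recovery is studied in [7, 8] and node-private recovery in [9, 10]. These works publish the entire labeling. Under pure node privacy, polynomially small error then requires $\varepsilon\gtrsim\log n$ [9]. GDP exempts a node's own prediction, which permits the vanishing budgets studied here.

**Private prediction and tools.** Our coalition definition ranges from marginal DP [11] to joint DP [12]. Paying only for unstable predictions is the idea of [13], where the queries are public. Query privacy appears in [14, 15]. Our mechanisms use propose-test-release [16]. One of them also adapts individual charging [17] and stable down-weighting [18]. The first step of our lower bound is the fingerprinting argument [19, 20, 21]. The new steps transfer it from many correlated neighborhoods to a single one, using only $k$-edge moves.

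## 3 Preliminaries

**Notation.** Graphs are simple and undirected, with node set $[n]$ and adjacency matrix $\mathbf A$. The labeled nodes are $L=[m]$ and the others are $U$. We assume $\theta=m/n\in[\theta_0,1-\theta_0]$ for a fixed $\theta_0>0$, and that $n$ is large. Constants $c,C$ depend only on $\theta_0$ unless stated otherwise, and may change between lines. A dataset is $\mathcal D=(\mathbf X,\mathbf y,\mathbf A)$ with $\mathbf y\in\{\pm1\}^L$. Throughout, $0<\delta\le1/n$ and $\Lambda=\log(1/\delta)$.

**Node classification.** Classes $z_i\in\{\pm1\}$ are independent and uniform, and $\mathbf y=\mathbf z_L$. Given $\mathbf z$, all features and edges are independent, with
$$\mathbf X_i\sim F_{z_i},\qquad \Pr(A_{ij}=1)=(d+\Delta z_iz_j)/n.$$
The laws $F_\pm$ are arbitrary. This covers the Gaussian cSBM [22] used in [1], conditionally on its feature direction. We always assume
$$1\le\Delta\le d/2,\qquad d\le n^{1/3}.$$
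The exponent $I=d-\sqrt{d^2-\Delta^2}$ lies between $\Delta^2/(2d)$ and $\Delta^2/d$.

A mechanism $\mathcal M$ may know the model parameters and outputs $\hat{\mathbf z}\in\{\pm1\}^U$. Its expected fraction of mistakes is $\mathrm{err}(\mathcal M)$. The Bayes error of predicting $z_i$ from $\mathbf X_i$ alone is $\mathrm{err}_X$.

**Differential privacy.** We write $P\approx_{\varepsilon,\delta}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and conversely. Suppose that $\varepsilon\le1$ and $|G|\le Z$. Treating the positive and negative parts of $G$ separately gives
$$|\mathbb E_PG-\mathbb E_{P'}G|\le2\varepsilon\,\mathbb E_{P'}|G|+2\delta Z.\tag{1}$$

## 4 Graph Differential Privacy against coalitions

Following [1], two datasets are *$k$-adjacent at $r$* if they differ only in the feature of $r$, its label if it has one, and at most $k$ edges incident to $r$. We call such a change a *step at $r$*. Taking $k=n$ gives node-level adjacency.

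**Definition 4.1.** For integers $s,k\ge1$, a mechanism is $(s,k,\varepsilon,\delta)$-GDP if
$$\mathcal M(\mathcal D)_Q\approx_{\varepsilon,\delta}\mathcal M(\mathcal D')_Q$$
for every $r$, all $\mathcal D,\mathcal D'$ that are $k$-adjacent at $r$, and all $Q\subseteq U\setminus\{r\}$ with $|Q|\le s$.

Privacy is required on every dataset, and the cSBM is used only to measure accuracy. The case $s=1$ is the $(\varepsilon,\delta)$ form of the condition on predictions in [1, Definition 4.2]. The case $s=n$ matches [1, Theorems 5.3 and 5.4], which protect all embeddings other than that of $r$ jointly. Our lower bounds remain valid if model weights are released as well.

## 5 The optimal budget for GDP

Define the effective granularity
$$\kappa=\min\{s,\;k,\;k^{2/3}+ne^{-I},\;\Delta^{2/3}\}.$$

### 5.1 Limits of all GDP mechanisms

**Theorem 5.1.** In the model of Section 3, every $(s,k,\varepsilon,\delta)$-GDP mechanism satisfies
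$$\mathrm{err}(\mathcal M)\ge\mathrm{err}_X-C\left(\frac{\varepsilon\Delta}{\sqrt\kappa}+\frac1\Delta\right).$$

Write $f_i(\mathcal D)=\mathbb E[\mathcal M(\mathcal D)_i]$. Let $\mathcal D+iR$ denote $\mathcal D$ with all missing edges between $i$ and $R\setminus\{i\}$ added. Group privacy bounds the resulting change in $f_i$ by $O((\varepsilon+\delta)|R|)$. The next lemma shows that this cannot be tight for many nodes $i$.

**Lemma 5.2.** Let $\mathcal M$ be $(s,k,\varepsilon,\delta)$-GDP. Let $t\le\min\{s,k\}$ be a positive integer with $\varepsilon t\le1$ and $\delta t\le\varepsilon$. For every dataset $\mathcal D$, every $J\subseteq U$ with $|J|\le t$, and every $R\subseteq[n]\setminus J$ of size $b$,
$$\sum_{i\in J}|f_i(\mathcal D+iR)-f_i(\mathcal D)|\le C\varepsilon\left(b\sqrt t+t^2(1+b/k)\right).\tag{2}$$
If $b\le t$, the sum is at most $C\varepsilon t^{3/2}$.

*Sketch of the proofs:* Attach every node of $J$ to a random part of $R$. Fingerprinting shows that the average prediction responds by only $O(\varepsilon b/\sqrt t)$. Now detach the other nodes one at a time. Since they are protected too, the response of the remaining node changes little. This gives the lemma.

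Changing the apparent class of a node takes about $\Delta$ edges. With $b\approx\Delta$, inequality (2) proves the theorem with $\kappa$ replaced by $\min\{s,k^{2/3},\Delta^{2/3}\}$. The cSBM also contains about $ne^{-I}$ neighborhoods lying between the two classes. These let us cross from one class to the other in short stages and apply the second bound at each stage.

### 5.2 GDP guarantees of tested convolutions

For a vector $\mathbf v$, let $\mathrm{Logit}(\mathbf v)$ output independent signs with $\Pr(\hat z_i=\pm1)\propto e^{\pm v_i}$. Given $\mathbf v(\mathcal D)$, a statistic $\Phi(\mathcal D)\ge0$ and a threshold $T$, define the following mechanism.

> **Test$(\mathbf v,\Phi,T)$.** Draw Laplace noise $Y$ of scale $1/(3\Lambda)$. If $\log(T+\Phi)+Y\le\log(3T)$, accept and output $\mathrm{Logit}(\mathbf v)$. Otherwise output uniform signs.

The test accepts with probability at least $1-\delta$ if $\Phi\le T$, and at most $\delta$ if $\Phi>4T$.

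**Counting ambiguous nodes.** Call a score $\mathbf S(\mathcal D)\in\mathbb R^U$ *stable* if $S_i$ does not depend on $\mathbf X_i$ and changes by at most a constant $c_0$ under any node-level change at a node $r\ne i$. A standard convolution $S_i=\sum_jA_{ij}h_j$ is stable when each $h_j\in[-1,1]$ is a fixed function of the attributes of $j$. Put $a_i=e^{-\eta|S_i|}$ for a parameter $0<\eta\le1$.

**Theorem 5.3.** Let $\mathbf S$ be stable and $T\ge\min\{k,1/\eta\}^{2/3}$. Then Test$(\eta\mathbf S,\sum_{i\in U}a_i,T)$ is $(n,k,\varepsilon,\delta)$-GDP whenever $C\Lambda\eta\sqrt T\le\varepsilon\le1$. Here $C$ depends only on $c_0$.

*Sketch of the proof:* Up to logarithms, releasing $T$ ambiguous predictions costs $\eta\sqrt T$. A node can move its own $a_i$ by only $O(k\eta)$, so the test costs $\eta+k\eta/T$. These balance at $T=k^{2/3}$.

For instance, fix a margin $\mu\ge2\log n$, and take $\eta=2\log n/\mu$ and $T=\min\{k,\mu\}^{2/3}$. On any graph with all $|S_i|\ge\mu$, the mechanism returns every $\mathrm{sign}(S_i)$ with probability at least $1-2/n$. Its budget is $O(\Lambda^2\min\{k,\mu\}^{1/3}/\mu)$, provided this is at most 1.

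**Down-weighting loaded nodes.** When ambiguous nodes are numerous, we instead limit how many of them a labeled node can influence. Use the one-hop score $S^{(1)}_i=\sum_{l\in L}A_{il}y_l$ to define $a_i$. For a parameter $t\ge1$, set $K=2\Lambda t$ and
$$\ell_l=\sum_{i\in U}A_{il}a_i,\qquad \psi_l=e^{-(2K-\ell_l)_+/t},\qquad v_i=\eta\sum_{l\in L}A_{il}(1-\psi_l)y_l.$$
A node whose *load* $\ell_l$ reaches $2K$ loses its vote.

**Theorem 5.4.** Let $t\ge\min\{k,\eta^{-2/3}\}$ and $T=1/(\Lambda\eta\sqrt t)$. Then Test$(\mathbf v,\sum_{l\in L}\psi_l,T)$ is $(n,k,\varepsilon,\delta)$-GDP whenever $C\Lambda^2\eta\sqrt t\le\varepsilon\le1$.

*Sketch of the proof:* On inputs that the test is liable to accept, one step changes the weights by $O(1)$ in total. Each node that retains a vote has load $O(K)$.

**Theorem 5.5.** In the model of Section 3, assume also that $\theta\Delta^2\ge9d\log d$. If $C\Lambda^3\sqrt\kappa/\Delta\le\varepsilon\le1$, there is a polynomial-time $(s,k,\varepsilon,\delta)$-GDP mechanism with
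$$\mathrm{err}(\mathcal M)\le C(e^{-\theta I}+1/n)=O(d^{-3}).$$

*Sketch of the proof:* Plain logistic sampling gives the term $s$ in $\kappa$, and Theorem 5.4 gives $\min\{k,\Delta^{2/3}\}$. For the remaining term we apply Theorem 5.3 to a stable two-hop score. The second hop is needed to obtain $ne^{-I}$ in place of $ne^{-\theta I}$.

When $\Delta\ge\log^5n$ and $\delta$ is inverse polynomial, the range of $\varepsilon$ in Theorem 5.5 is nonempty. Theorems 5.1 and 5.5 then give the threshold in the abstract.

**Remark 5.6.** DPDGC predicts from $\mathbf X_i$ and $\mathbf A_i\mathbf W+\mathcal N(0,\nu^2\mathbf I)$, where $\mathbf W$ has unit rows and $\nu\gtrsim\sqrt k/\varepsilon$. Grant it weights chosen, at no privacy cost, from the true classes of the other nodes. The laws of $\mathbf A_i$ under $z_i=\pm1$ can be coupled to differ in at most $2\Delta$ entries on average. The two embedding laws are then within total variation distance $\Delta/\nu$. A constant gain over $\mathrm{err}_X$ therefore needs $\varepsilon\gtrsim\sqrt k/\Delta$.

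## 6 Conclusions

In the range studied, the price of multigranular protection depends on how many nodes are ambiguous. Against unrestricted coalitions, it grows as $\sqrt k$ when they are plentiful and as $k^{1/3}$ when they are absent. In both cases it stops growing at the node-level budget $\Delta^{-2/3}$, up to logarithms.

## A Limitations

The upper bound does not cover $\theta\Delta^2<9d\log d$, and we do not claim that Theorem 5.1 is tight there. Our mechanisms satisfy $(\varepsilon,\delta)$-GDP, the form reported in the experiments of [1]. We do not prove Rényi guarantees for them. The threshold is established only for two classes with known model parameters. We have not optimized the logarithmic factors or run experiments.

## B Proof of Lemma 5.2

By (1), a step at a node other than $i$ changes $f_i$ by at most $4\varepsilon$.

Let $c_i\in\{\pm1\}$ be the sign of $f_i(\mathcal D+iR)-f_i(\mathcal D)$. Independently for each $i\in J$, draw $\sigma_i$ uniformly from $\{-1,0,1\}$ and $\phi_i$ uniformly from $(0,\pi/2)$. Set $p_i=0,\ \sin^2\phi_i,\ 1$ when $\sigma_i=-1,0,1$, respectively. Given these, draw independent bits $\xi_{ix}\sim\mathrm{Bernoulli}(p_i)$ for $x\in R$.

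For $V\subseteq J$, let $\mathcal D_V$ be $\mathcal D$ with the edges $\{i,x\}$ added for all $i\in V$ and $\xi_{ix}=1$. For $i\in V$, define
$$e_i(V)=3c_i\,\mathbb E[\sigma_if_i(\mathcal D_V)]=c_i\,\mathbb E\big[f_i(\mathcal D_{V\setminus i}+iR)-f_i(\mathcal D_{V\setminus i})\big].$$
We must bound $\sum_{i\in J}e_i(\{i\})$.

**Step 1: fingerprinting.** Put $\zeta_{ix}=(\xi_{ix}-p_i)/\sqrt{p_i(1-p_i)}$ if $\sigma_i=0$, and $\zeta_{ix}=0$ otherwise. Differentiating the Bernoulli product law gives
$$\frac{d}{d\phi}\mathbb E[f_i(\mathcal D_J)\mid\sigma_i=0,\phi_i=\phi]=2\sum_{x\in R}\mathbb E[\zeta_{ix}f_i(\mathcal D_J)\mid\sigma_i=0,\phi_i=\phi].$$
Integrating over $(0,\pi/2)$ yields
$$e_i(J)=3\pi c_i\sum_{x\in R}\mathbb E[\zeta_{ix}f_i(\mathcal D_J)].$$

Fix $x\in R$ and let $G=\sum_{i\in J}c_i\zeta_{ix}\hat z_i$. Build $\mathcal D'$ like $\mathcal D_J$, but with fresh copies of the bits $(\xi_{ix})_{i\in J}$, keeping the original bits in $G$. The two datasets are $k$-adjacent at $x\notin J$.

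When $\hat{\mathbf z}\sim\mathcal M(\mathcal D')$, the $\zeta_{ix}$ are independent and centered given $(\sigma,\phi,\hat{\mathbf z})$, with variances at most 1. So $\mathbb EG=0$ and $\mathbb E|G|\le\sqrt t$. Apply (1) conditionally on all sampled variables, with $Z=\sum_i|\zeta_{ix}|$, and then average. Under $\mathcal M(\mathcal D_J)$ we get $\mathbb EG\le2\varepsilon\sqrt t+2\delta t\le4\varepsilon\sqrt t$. Hence
$$\sum_{i\in J}e_i(J)\le12\pi\varepsilon b\sqrt t.\tag{3}$$

**Step 2: general $b$.** We reach $\mathcal D_J$ from $\mathcal D_{\{i\}}$ in at most $t\lceil b/k\rceil$ steps at nodes of $J\setminus\{i\}$. Thus $|e_i(J)-e_i(\{i\})|\le12\varepsilon t\lceil b/k\rceil$. With (3), this proves (2).

**Step 3: $b\le t$.** Fix $V\subset J$ with $|V|=j\ge1$, and $r\in J\setminus V$. Let $G_V=\sum_{i\in V}c_i\sigma_i\hat z_i$. The output $\mathcal M(\mathcal D)$ is independent of $\sigma$, so under it $\mathbb E|G_V|\le\sqrt j$.

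We reach $\mathcal D_V$ from $\mathcal D$ in $b$ steps at nodes of $R$. Since $b\varepsilon\le1$, group privacy gives $\mathcal M(\mathcal D_V)_V\approx_{1,\,eb\delta}\mathcal M(\mathcal D)_V$. Therefore, under $\mathcal M(\mathcal D_V)$,
$$\mathbb E|G_V|\le e\sqrt j+eb\delta j\le2e\sqrt j.$$
As $b\le k$, the datasets $\mathcal D_{V\cup r}$ and $\mathcal D_V$ are $k$-adjacent at $r$. Applying (1) conditionally and averaging gives
$$\Big|\sum_{i\in V}\big(e_i(V\cup r)-e_i(V)\big)\Big|\le C\varepsilon\sqrt j.$$

Let $\bar e_j$ be the average of $e_i(V)$ over $|V|=j$ and $i\in V$. Averaging the last display over $V$ and $r$ gives $|\bar e_{j+1}-\bar e_j|\le C\varepsilon/\sqrt j$. So $\bar e_1\le\bar e_{|J|}+C\varepsilon\sqrt t$. Multiply by $|J|$ and use (3). ∎

## C Proof of Theorem 5.1

We may assume $\varepsilon\ge\Delta^{-2}$, since increasing $\varepsilon$ to this value is covered by the term $C/\Delta$. Let
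$$t=\big\lfloor\min\{s,\,k,\,\Delta^{2/3},\,\max(k^{2/3},ne^{-I})\}\big\rfloor\ge\kappa/4.$$
Then $\delta t\le\Delta^{2/3}/n\le\varepsilon$. If $\varepsilon t>1$, then $\varepsilon\Delta/\sqrt t>1$ and the claim is trivial. So we may assume that Lemma 5.2 applies. At least one of the following cases holds.

### Case 1: $t\le k^{2/3}$

Here $t^{3/2}\le\min\{k,\Delta\}$, so
$$t(1+\Delta/k)\le2\Delta/\sqrt t.\tag{4}$$

Fix $J\subseteq U$ of size $t$. Draw $\mathcal D^0$ from the model, except that every pair meeting $J$ is an edge with probability $(d-\Delta)/n$, whatever its classes. Then mark each same-class pair meeting $J$ independently with probability $\rho=2\Delta/(n-d+\Delta)\le3\Delta/n$. Adding the marked pairs gives a sample $\mathcal D$ from the model.

For $i\in J$, the dataset $\mathcal D^0$ is independent of $z_i$ given $\mathbf X_i$. Hence
$$\mathbb E[z_if_i(\mathcal D^0)]\le1-2\,\mathrm{err}_X.$$

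Let $R_i$ be the set of $x\notin J$ such that $\{i,x\}$ is marked. We reach $\mathcal D$ from $\mathcal D^0+iR_i$ by steps at nodes of $J\setminus\{i\}$, and their expected number is at most $t(1+3\Delta/k)$. By (4),
$$\mathbb E|f_i(\mathcal D)-f_i(\mathcal D^0+iR_i)|\le C\varepsilon\Delta/\sqrt t.$$

Let $R^\pm$ contain each node of class $\pm1$ outside $J$ independently with probability $\rho$. Given $(\mathbf z,\mathcal D^0)$, the set $R_i$ has the law of $R^{z_i}$. Apply (2) to $R^+$ and $R^-$, whose expected sizes are at most $3\Delta$. With (4), this gives
$$\sum_{i\in J}\mathbb E|f_i(\mathcal D^0+iR_i)-f_i(\mathcal D^0)|\le C\varepsilon\Delta\sqrt t.$$

Combining the last three displays,
$$\frac1t\sum_{i\in J}\mathbb E[z_if_i(\mathcal D)]\le1-2\,\mathrm{err}_X+C\varepsilon\Delta/\sqrt t.$$
The average of the left side over $J$ is $1-2\,\mathrm{err}(\mathcal M)$.

### Case 2: $t\le ne^{-I}$

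**Reduction to one row.** For $i\in U$, condition on $\mathcal F_i=(\mathbf z_{\setminus i},\mathbf X_i)$. Let $\pi_\pm=\Pr(z_i=\pm1\mid\mathbf X_i)$ and $\omega_i=\min\{\pi_+,\pi_-\}$, so that $\mathbb E\omega_i=\mathrm{err}_X$. The row $\mathbf A_i$ has conditional law $\mu_i=\pi_+P_1+\pi_-P_0$, where $P_1$ and $P_0$ are its product laws given $z_i=1$ and $z_i=-1$.

Given $\mathcal F_i$, the data not involving $i$ are independent of $(z_i,\mathbf A_i)$. Let $g_i(\mathbf a)$ be the average of $f_i$ over those data, with row $i$ set to $\mathbf a$. Writing $Pg$ for $\mathbb E_Pg$,
$$\mathbb E[z_if_i\mid\mathcal F_i]=\pi_+P_1g_i-\pi_-P_0g_i\le1-2\omega_i+\omega_i(P_1g_i-P_0g_i).$$
Redefine $\omega_i$ as zero when either class has more than $n/2+n^{2/3}$ nodes in $[n]\setminus\{i\}$. This event has probability $O(1/n)$, so
$$\mathrm{err}_X-\mathrm{err}(\mathcal M)\le\frac1{|U|}\sum_{i\in U}\mathbb E\big[\omega_i|P_1g_i-P_0g_i|\big]+\frac Cn.\tag{5}$$

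**A path between the classes.** For $\tau\in[0,1]$, let $P_\tau=P_1^\tau P_0^{1-\tau}/Z_\tau$, where $Z_\tau$ normalizes. Put $\alpha=(d+\Delta)/n$ and $\beta=(d-\Delta)/n$. Then $P_\tau$ is a product law. Its coordinate $x$ has mean $p(\tau)$ if $z_x=1$ and $p(1-\tau)$ otherwise, where the log-odds of $p$ run linearly from those of $\beta$ to those of $\alpha$. The total change in log-odds is at most $8\Delta/d$, so $0\le p'\le12\Delta/n$.

Let $w(\tau)=\tau\alpha+(1-\tau)\beta-\alpha^\tau\beta^{1-\tau}\ge0$. A coordinate contributes $-w(\tau)+O(\alpha^2)$ or $-w(1-\tau)+O(\alpha^2)$ to $\log Z_\tau$, according to its class. Moreover,
$$w(\tau)+w(1-\tau)\le\alpha+\beta-2\sqrt{\alpha\beta}=2I/n.$$
When $\omega_i>0$, it follows that
$$\log Z_\tau\ge-I-2In^{-1/3}-O(d^2/n)\ge-I-C.$$
Also $\omega_iP_1^\tau P_0^{1-\tau}\le\mu_i$ pointwise. So for $q=ct/n\le ce^{-I}$, with $c\le1$ small enough,
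$$q\,\omega_iP_\tau(\mathbf a)\le\mu_i(\mathbf a)\quad\text{for all }\mathbf a,\tau.\tag{6}$$

**One stage.** Divide $[0,1]$ into $H=\lceil48\Delta/t\rceil$ equal intervals. Fix an interval and one of its endpoints $\tau$. Let $P^\vee$ be the product law whose means are the coordinatewise maxima of the means at the two endpoints.

A sample from $P^\vee$ is the union of a sample from $P_\tau$ with an independent random set. That set contains each $x$ independently, with a probability that depends only on $z_x$ and is at most $24\Delta/(nH)\le t/(2n)$. Draw one set $R\subseteq[n]$ with these probabilities, independently of $\mathcal D$ given $\mathbf z$, and use $R\setminus\{i\}$ for row $i$.

Using fresh coins, put each $i\in U$ into a set $J_0$ with probability $q\omega_iP_\tau(\mathbf A_i)/\mu_i(\mathbf A_i)$. This is valid by (6), and $\mathbb E|J_0|\le qn\le t$. With $\partial_i=f_i(\mathcal D+iR)-f_i(\mathcal D)$, we have
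$$\mathbb E[\mathbf 1\{i\in J_0\}\,\partial_i\mid\mathcal F_i]=q\,\omega_i(P^\vee g_i-P_\tau g_i).\tag{7}$$

We claim that $\mathbb E\sum_{i\in J_0}|\partial_i|\le C\varepsilon t^{3/2}$. Adding the edge $\{i,x\}$ is a step at $x$, so $|\partial_i|\le4\varepsilon|R\setminus\{i\}|$. Also, $J_0$ and $R$ are independent given $\mathbf z$. There are three contributions.

- Nodes in $J_0\cap R$ contribute at most $4\varepsilon\cdot t\cdot\frac t{2n}\cdot\frac t2\le\varepsilon t^{3/2}$ in expectation.
- The event $|R|>t$ contributes at most $8\varepsilon t^{3/2}$. Indeed, given $\mathbf z$, the mean and variance of $|R|$ are at most $t/2$, so $\mathbb E[|R|\mathbf 1\{|R|>t\}\mid\mathbf z]\le2\sqrt t$.
- If $|R|\le t$, split $J_0\setminus R$ into at most $1+|J_0|/t$ groups of size at most $t$. By Lemma 5.2, each contributes at most $C\varepsilon t^{3/2}$.

This proves the claim. By (7),
$$\sum_{i\in U}\mathbb E\big[\omega_i|P^\vee g_i-P_\tau g_i|\big]\le C\varepsilon t^{3/2}/q\le C\varepsilon n\sqrt t.$$
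Sum over both endpoints of all $H=O(\Delta/t)$ intervals. By the triangle inequality, the right side of (5) is at most $C\varepsilon\Delta/\sqrt t+C/n$. ∎

## D Proofs of Theorems 5.3 and 5.4

**Lemma D.1.** Suppose $\|\mathbf v-\mathbf v'\|_\infty\le u_\infty\le1$ and $\sum_ie^{-|v_i|}(v_i-v_i')^2\le u_2^2\le1$. Then $\mathrm{Logit}(\mathbf v)\approx_{\varepsilon_0,\delta}\mathrm{Logit}(\mathbf v')$ with $\varepsilon_0=C(u_2\sqrt\Lambda+u_\infty\Lambda)$.

*Proof.* Under $\mathrm{Logit}(\mathbf v)$, the log-likelihood ratio is the sum of the independent terms
$$(v_i-v_i')\hat z_i+\log\cosh v_i'-\log\cosh v_i.$$
We have $\mathbb E\hat z_i=\tanh v_i$ and $(\log\cosh)''(x)\le4e^{-|x|}$. So the mean and the variance of term $i$ are both at most $Ce^{-|v_i|}(v_i-v_i')^2$. Each term is within $2u_\infty$ of its mean. By Bernstein's inequality, the sum exceeds $\varepsilon_0$ with probability at most $\delta$. The reverse direction is the same, since $e^{-|v_i'|}\le e\cdot e^{-|v_i|}$. ∎

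**Lemma D.2.** Suppose that every ordered pair $\mathcal D,\mathcal D'$ that is $k$-adjacent at some $r$ satisfies:

1. $|\Phi-\Phi'|\le\gamma(T+\Phi)$;
2. if $\Phi\le4T$, then $\mathrm{Logit}(\mathbf v)_{\setminus r}\approx_{\varepsilon_0,\delta}\mathrm{Logit}(\mathbf v')_{\setminus r}$.

Then Test$(\mathbf v,\Phi,T)$ is $(n,k,\varepsilon_0+3\Lambda\gamma,\delta)$-GDP.

*Proof.* Condition 1, used in both orders, shows that $\log(T+\Phi)$ has sensitivity at most $\gamma$. So the probabilities of acceptance and rejection each change by a factor of at most $e^{3\Lambda\gamma}$. Split the probability of an output event under $\mathcal D$ by the result of the test. After rejection, the output law does not depend on the data. For acceptance, use condition 2 if $\Phi\le4T$. Otherwise acceptance has probability at most $\delta$. ∎

**Proof of Theorem 5.3.** Consider a step at $r$. For $i\ne r$, the value $a_i$ changes by a factor of at most $e^{c_0\eta}$. If $r\in U$, each changed edge can be viewed as a change at its other endpoint, so $|S_r-S_r'|\le c_0k$. Thus
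$$|\Phi-\Phi'|\le C\eta\Phi+C\eta\min\{k,1/\eta\}\le C\eta(\Phi+T^{3/2}).$$
As $T\ge1$, condition 1 holds with $\gamma=C\eta\sqrt T$. If $\Phi\le4T$, Lemma D.1 applies on $U\setminus\{r\}$ with $u_\infty=c_0\eta$ and $u_2=2c_0\eta\sqrt T$. Lemma D.2 completes the proof. ∎

**Proof of Theorem 5.4.** The hypotheses give $T\ge1$, $\eta T\le1$ and $\Lambda\eta\le1/T$. They also give
$$\min\{k,T\}\le t,\tag{8}$$
because either $k\le t$, or $t\ge\eta^{-2/3}$ and then $T\le1/(\eta\sqrt t)\le t$.

*Stability of the weights.* We show that every step at $r$ satisfies
$$\sum_{l\in L\setminus\{r\}}|\psi_l-\psi_l'|\le C(1+\Phi/T).\tag{9}$$
Note that $\log\psi_l=(\min\{\ell_l,2K\}-2K)/t$.

If $r\in L$, each $S_i^{(1)}$ moves by at most 2. Each load $\ell_l$ with $l\ne r$ then changes by a factor of at most $e^{2\eta}$. So $\log\psi_l$ moves by at most $CK\eta/t\le C/T$, which gives (9).

If $r\in U$, only the terms $A_{rl}a_r$ in the loads change, and $|a_r-a_r'|\le\min\{1,k\eta\}$. Where $A_{rl}$ is unchanged, $\log\psi_l$ moves by at most
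$$\frac{\min\{1,k\eta\}}t\le\frac{\min\{T,k\}}{tT}\le\frac1T.$$
These nodes contribute at most $C\Phi/T$. At the remaining nodes, of which there are at most $k$, $\log\psi_l$ moves by at most $1/t$. They contribute at most $C\min\{k,\Phi\}/t$, which is at most $C(1+\Phi/T)$ by (8).

This proves (9). Since $\psi_r$, if defined, moves by at most 1, condition 1 holds with $\gamma=C/T$.

*Stability of the predictions.* Suppose $\Phi\le4T$. Then $|v_i-\eta S_i^{(1)}|\le\eta\Phi\le4$, so $e^{-|v_i|}\le e^4a_i$. For $i\in U\setminus\{r\}$,
$$\frac{v_i-v_i'}\eta=\sum_{l\in L\setminus\{r\}}A_{il}y_l(\psi_l'-\psi_l)+\big[A_{ir}y_r(1-\psi_r)-A_{ir}'y_r'(1-\psi_r')\big],$$
where the bracket is present only if $r\in L$.

This is a linear combination of adjacency columns. By (9), the absolute values of its coefficients sum to $O(1)$. A column with a nonzero coefficient has load below $2K$ in one of the two datasets. Since $a_i\le e^{2\eta}a_i'$ for $i\ne r$, that column has length $O(\sqrt K)$ in the norm $\|\mathbf x\|^2=\sum_{i\in U\setminus\{r\}}a_ix_i^2$.

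By the triangle inequality, Lemma D.1 applies with $u_\infty=C\eta$ and $u_2=C\eta\sqrt K$. Lemma D.2 then gives the budget $C\Lambda\eta\sqrt t+C\Lambda/T\le C\Lambda^2\eta\sqrt t$. ∎

## E Proof of Theorem 5.5

We use two standard facts. First, a sum $Y$ of independent $[0,1]$ variables satisfies
$$\mathbb Ee^Y\le e^{2\mathbb EY}.\tag{10}$$
Second, let $G_i\ge0$ be functions of independent variables, each of which affects at most two of the functions. Then Finner's inequality [23] gives $\mathbb E\prod_iG_i\le\prod_i(\mathbb EG_i^2)^{1/2}$.

**Choice of $\eta$.** Let $\mathcal I(x)=\Delta\sinh x-d(\cosh x-1)$. This function is concave, with $\mathcal I(0)=0$ and $\mathcal I'(0)=\Delta$. Its maximum is $I$, attained at $\eta_*=\operatorname{artanh}(\Delta/d)\le1.1\Delta/d$. Take
$$\eta=\min\{\eta_*,\;3\log n/(\theta\Delta)\}.$$
Then $1/\Delta\le\eta\le C\Lambda/\Delta$. Concavity gives $\eta\Delta\ge\mathcal I(\eta)\ge\eta I/\eta_*\ge\eta\Delta/3$. Hence
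$$\eta\Delta\ge\mathcal I(\eta)\ge\min\{I,\;\theta^{-1}\log n\}.\tag{11}$$

With probability $1-O(1/n)$, each class makes up half of $L$ and half of $U$, within $n^{2/3}$ nodes. Condition on such a $\mathbf z$ from now on. For $i\in U$, $V\in\{L,U\}$ and $0\le x\le1$,
$$\mathbb E\,e^{-xz_i\sum_{j\in V}A_{ij}z_j}\le\exp\Big(\sum_{j\in V}(e^{-xz_iz_j}-1)\,\mathbb EA_{ij}\Big)\le Ce^{-|V|\mathcal I(x)/n},\tag{12}$$
because the imbalance changes the exponent by $O(n^{2/3}d/n)=O(1)$.

In particular, $\mathbb Ee^{-\eta z_iS_i^{(1)}}\le Cp$, where $p=e^{-\theta I}+1/n\le2d^{-3}$. Note also that $\mathrm{Logit}(\mathbf v)$ misclassifies $i$ with probability at most $\min\{1,e^{-z_iv_i}\}$.

**Case $\kappa=s$.** Output $\mathrm{Logit}(\eta\mathbf S^{(1)})$. Lemma D.1 applies to any $s$ coordinates other than $r$, with $u_\infty=2\eta$ and $u_2=2\eta\sqrt s$. The error is $O(p)$.

**Case $\kappa=\min\{k,\Delta^{2/3}\}$.** Use Theorem 5.4 with $t=\kappa$, which is allowed because $\eta\ge1/\Delta$. Each load is a sum of independent $[0,1]$ variables. Forcing one edge to be present changes $a_i$ by a factor of at most $e^\eta$, so $\mathbb E\ell_l\le Cdp=O(1)$.

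By (10) and a union bound, all loads are at most $K=2\Lambda t$ with probability $1-O(1/n)$. Then $\Phi\le ne^{-2\Lambda}\le1/n$. So the test accepts with probability at least $1-\delta$, and $|v_i-\eta S_i^{(1)}|\le1$. The error is $O(p)$.

**Case $\kappa=k^{2/3}+ne^{-I}$.** We construct a stable two-hop score. Let $\Gamma=\theta\Delta/2$, so that $\Gamma\ge9\log d\ge8$. Let $[x]_M$ denote $x$ clipped to $[-M,M]$. For $i\in U$ and $l\in L$, put $c_{il}=\sum_{j\in U}A_{ij}A_{jl}$. Let $\chi_i$ be the least integer $h\ge0$ such that at most $h$ nodes $l\in L$ have $c_{il}>h$. Define
$$S_i^{(2)}=S_i^{(1)}+\sum_{j\in U}A_{ij}\Big[\sum_{l\in L}\frac{A_{jl}y_l}{\max\{\Gamma,c_{il}\}}\Big]_1,$$
$$M_i=\Delta(1-2\chi_i/\Gamma)_+,\qquad S_i=[S_i^{(2)}]_{M_i}.$$

*Stability.* A node-level change at $r\ne i$ either alters only $c_{ir}$ or alters every $c_{il}$ by at most 1. So $\chi_i$ moves by at most 1, and $M_i$ by at most $4/\theta$. If $M_i=0$ in either dataset, then $S_i$ moves by at most $4/\theta$.

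Otherwise each dataset has at most $\Gamma/2$ nodes $l$ with $c_{il}>\Gamma$. We show that isolating $r$ in either dataset moves $S_i^{(2)}$ by at most 2.

- If $r\in L$, the change is at most $1+c_{ir}/\max\{\Gamma,c_{ir}\}\le2$.
- If $r\in U$, the term $j=r$ contributes at most 1. A denominator changes only if $c_{il}>\Gamma$. Its total effect on the other $c_{il}-1$ terms is then at most $1/c_{il}\le1/\Gamma$. These effects sum to at most $1/2$.

The two datasets give the same value of $S_i^{(2)}$ once $r$ is isolated. Thus $\mathbf S$ is stable with $c_0=4+4/\theta$.

*Reduction to an uncapped score.* We have $\Pr(c_{il}\ge9)\le(Cd^2/n)^9=O(n^{-3})$. So with probability $1-O(1/n)$, all $c_{il}$ are at most 8. On this event $M_i\ge\Delta-32/\theta$, and $S_i^{(2)}$ equals
$$\bar S_i=S_i^{(1)}+\sum_{j\in U}A_{ij}h_j,\qquad h_j=[S_j^{(1)}/\Gamma]_1.$$
Put $\bar a_i=\min\{1,e^{-\eta z_i\bar S_i}\}$. On the same event, (11) gives
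$$a_i\le\min\{1,e^{-\eta z_iS_i}\}\le\bar a_i+Ce^{-\mathcal I(\eta)}.\tag{13}$$

*The first hop.* Take $x=\Delta/(2d)$ in (12), and use $\mathcal I(x)\ge x\Delta-0.51dx^2$. This gives
$$\Pr(h_j\ne z_j)\le Ce^{x\Gamma-\theta\mathcal I(x)}\le Ce^{-\theta\Delta^2/(9d)}\le C/d.$$
These events are independent over $j\in U$. By (10), the event $\mathcal E$ that at most $Cn/d$ of them occur has probability $1-O(1/n)$.

*The second hop.* Condition on the collection $\mathcal G$ of all edges between $L$ and $U$, and suppose that $\mathcal E$ holds. Replacing $z_j$ by $h_j$ in the exponentials of (12), with $V=U$, changes the exponent by $O(1)$. Therefore
$$\mathbb E[\bar a_i\mid\mathcal G]\le b_i:=\min\big\{1,\;Ce^{-(1-\theta)\mathcal I(\eta)}e^{-\eta z_iS_i^{(1)}}\big\}.$$
Each edge inside $U$ affects at most two of the $\bar a_i$. On $\mathcal E$, Finner's inequality and (10) give
$$\mathbb E\big[e^{\frac12\sum_i\bar a_i}\mid\mathcal G\big]\le e^{\sum_ib_i}.$$
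The $b_i$ are independent, and (11) and (12) give $\mathbb Eb_i\le C(e^{-I}+1/n)$. Using (10) again,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\frac12\sum_i\bar a_i}\big]\le e^{C(ne^{-I}+1)}.$$

By Markov's inequality and (13), there is a constant $C_1$ such that $\sum_ia_i\le C_1(ne^{-I}+\log n)$ with probability $1-O(1/n)$. Apply Theorem 5.3 with
$$T=k^{2/3}+C_1(ne^{-I}+\log n)\le C\Lambda\kappa.$$
The budget is at most $C\Lambda^{5/2}\sqrt\kappa/\Delta$, and the test accepts with probability $1-O(1/n)$. By (13) and the bound on $\mathbb Eb_i$, the error is $O(e^{-I}+1/n)=O(p)$.

All three mechanisms run in polynomial time. ∎
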